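# Unbounded Error of Prediction by the Twice-Universal Measure

Claude

*Autonomous unpublished manuscript*

Ryabko's mixture of Markov estimates of all orders predicts every stationary finite-alphabet process with vanishing time-averaged error. We show that the averaging cannot be removed. For a Baire-generic stationary process, which is ergodic and has zero entropy, the mean error of the mixture is unbounded and its predictions are not consistent in probability. This holds for every finite alphabet with at least two letters, provided that order $k$ has weight at least $2^{-k}$ for all large $k$. Ryabko's weights satisfy this condition.

## 1. Introduction

Let $X_0,X_1,\ldots$ be a stationary process with unknown law $\mu$ and values in an alphabet $A$ of $m\ge2$ letters. A prediction method is a probability measure $\pi$ whose conditional probabilities serve as estimates of those of $\mu$. Following [1], we measure the mean error of an $h$-step prediction at time $t$ by

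$$\bar r(\mu,\pi,t,h)=E_\mu\log\frac{\mu(X_t\ldots X_{t+h-1}\mid X_0\ldots X_{t-1})}{\pi(X_t\ldots X_{t+h-1}\mid X_0\ldots X_{t-1})}.$$

All logarithms are binary. Ryabko [1, Theorem 1] proved that the measure $\rho$ of his twice-universal code [2] satisfies

$$\frac1T\sum_{t<T}\bar r(\mu,\rho,t,h)\to0\tag{1}$$

for every stationary $\mu$. His companion result for computable processes and the universal semicomputable measure [1, Proposition 1] needs no averaging. We ask whether (1) does.

The known impossibility theorem does not decide this. Bailey [4] and Ryabko [1, Proposition 3] showed that no method has error tending to zero *almost surely* for all stationary processes. However, convergence in probability is attainable [5], and Morvai, Yakowitz, and Algoet [6] obtained from any universal code a method with $\bar r(\mu,\pi,t,1)\to0$. It suffices to average the predictions of $\rho$ over all suffixes of the data [7]. Moreover, each fixed order in the mixture $\rho$ has a limiting mean error, and this limit tends to zero as the order grows.

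Our main result is that $\rho$ itself fails. There are ergodic processes whose next letter is determined by the past, but for which, at infinitely many fixed times and with probability bounded below, $\rho$ considers that letter almost impossible. Such processes are generic.

To our knowledge, the earlier results on prediction by $\rho$ over the whole stationary class concern time averages; see [1, 7, 8]. The closest negative results are those of Shields [9], who showed that universal codes have no universal redundancy rate, and of Csiszár and Shields [10], who showed that the Bayesian order estimate is inconsistent for the uniform memoryless source. Neither prevents the mean error from tending to zero.

Section 2 states the results. Section 3 describes the construction, and Sec. 4 discusses its consequences and limits. The longer proofs are in the Appendix.

## 2. Prediction of Stationary Sequences Without Averaging

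The Krichevsky–Trofimov measure $\rho_k$ gives each of the first $k$ letters probability $1/m$. To a later letter $a$ following the context $y\in A^k$ it gives probability

$$\frac{N(ya)+1/2}{N(y)+m/2},\tag{2}$$

where $N(ya)$ counts the earlier occurrences of $ya$ and $N(y)=\sum_aN(ya)$. The product of the factors (2) depends only on the multiset of pairs (context, letter). We call minus its logarithm the *cost* of the multiset. For a context that occurs $\nu$ times, followed by letters of empirical entropy $\widehat H$, we have the standard bound [3]

$$\nu\widehat H\le\text{cost}\le\nu\widehat H+m\log2\nu.\tag{3}$$

Throughout,

$$\rho=\sum_k\lambda(k)\rho_k,\qquad \lambda(k)\ge0,\quad\sum_k\lambda(k)=1,\qquad\lambda(k)\ge2^{-k}\ \text{for large }k.\tag{4}$$

In [1], $-\log\lambda(k)=\log k+O(\log\log k)$. We give the set of stationary measures the weak topology.

**THEOREM 1.** There is an absolute constant $\gamma>0$ such that the following holds for every $m\ge2$ and every mixture (4). All $\mu$ in a dense $G_\delta$ set of stationary measures are ergodic, have zero entropy, and admit times $t_i\to\infty$ with

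$$\mu\{\rho(X_{t_i}\mid X_0\ldots X_{t_i-1})<1/i\}>\gamma.\tag{5}$$

For these $\mu$, the difference $\rho(X_t\mid X_0\ldots X_{t-1})-\mu(X_t\mid X_0\ldots X_{t-1})$ does not tend to zero in probability, and

$$\limsup_{t\to\infty}\bar r(\mu,\rho,t,h)=\infty\qquad\text{for every }h\ge1.$$

We deduce this from a statement about periodic sequences, with the same $\gamma$.

**THEOREM 2.** Let $\rho$ be a mixture (4), let $\zeta$ be a periodic sequence in $A$, and let $\varepsilon>0$. There are an integer $t>1/\varepsilon$ and a periodic sequence $X$, differing from $\zeta$ on a set of density less than $\varepsilon$, such that the set of $u$ with

$$\rho(X_{u+t}\mid X_u\ldots X_{u+t-1})<\varepsilon$$

has density greater than $\gamma$.

The proof is in the Appendix.

*Proof of Theorem 1.* The stationary measures form a compact metrizable space. Measures on periodic orbits are dense in it, and the ergodic measures of zero entropy contain a dense $G_\delta$ set [11, 12].

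The set of $\mu$ satisfying (5) for some $t_i>i$ is open. It is dense by Theorem 2, since changing a fraction $\varepsilon$ of the letters changes the frequency of a word of length $l$ by at most $l\varepsilon$. Baire's theorem gives the first assertion.

Zero entropy implies that $\mu(X_t\mid X_0\ldots X_{t-1})\to1$ in probability, which gives the second. Finally, $\bar r(\mu,\rho,t_i,1)\ge\gamma\log i-\log m$, and $\bar r$ is nondecreasing in $h$ by the chain rule. Q.E.D.

## 3. Construction of the Sequence

We call the observed word $X_u\ldots X_{u+t-1}$ the *window*, and $w(k)=\lambda(k)\rho_k(\text{window})$ the *weight* of order $k$. Informally, the construction has three parts.

First, some order must be wrong. We use $L$ nested regimes, recognizable by different orders, each of which opens with a short misleading stretch. At age $\tau$, a regime causes errors at a rate proportional to $1/\tau$, and these rates add up to about $\log L$. A similar logarithm occurs for the strong maximal function [13].

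Second, the wrong orders must have the largest weights. Since $\rho_k$ does not try to predict the first $k$ letters, an improbable letter at place $k$ favors order $k$. We put such letters near the beginning of the window, timed to match the errors at its end.

Third, the weights must not drift. Whatever enters the window is therefore offset by an equivalent text leaving it.

**Parameters.** Choose the following integers in turn, each sufficiently large in terms of $m,\lambda,\zeta,\varepsilon$ and the preceding ones:

- $q\ge12$, divisible by 4, with $2/q<\varepsilon$;
- $Q=2^b$;
- $L$;
- $M$;
- $K$, divisible by $200qLM$ and by the period of $\zeta$.

Put

$$J=LM,\quad H=\lceil\log^2M\rceil,\quad d=20HL,\quad S=16Q,\quad n=6dSK,\quad p=\frac n{200q},\quad W=2^{4p}.$$

Unless stated otherwise, $O$ and $o$ refer to $K\to\infty$, and the constants in $O$ depend only on $m$ and $q$.

**Lines and batches.** A *pattern* is a binary word of length $10n$ whose ones lie in columns $\xi\in(n,5.5n]$ not divisible by $q$. Patterns are grouped into multisets called *batches*.

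To turn a pattern into a *line*, write label bits in the columns divisible by $q$. For $\xi\le6n$ these bits depend only on the batch, and for $\xi>6n$ they are common to all lines. Then add $\zeta$ letter by letter, identifying $A$ with $\mathbb Z_m$. One period of $X$ will be a concatenation of lines.

The orders $n/4\le k\le4n$ form the *range*. For a multiset of $N$ lines and $k$ in the range, let $G(k)$ be the order-$k$ cost of all their letters. This is well defined, because a context reaches only into the common part of the preceding line.

For a batch $\beta$, let $F_\beta(k)$ be the sum, over $n/4<\xi\le6n+k-n/4+1$, of the cost of column $\xi$ of its patterns given the preceding $k$ columns. Here patterns are extended to the left by zeros. Let $\nu\psi(\nu)$ denote the cost of $\nu$ equal letters in one context.

**Proposition 1.** If the period has at most $2^{10p}$ lines, the labels can be chosen so that a subword of length $n/4$ determines its columns and, when it lies in columns $1,\ldots,6n$, its batch. Then, in the range,

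$$G(k)=\sum_\beta F_\beta(k)-kN\psi(N)+\text{a term independent of }k.\tag{6}$$

For a function $f$ on the range, put $\operatorname{Var}f=\sum|f(k)-f(k-1)|$. The next proposition lets us adjust the weights at will.

**Proposition 2.** For every real function $f$ on the range there are batches, called *tuning batches*, such that $\sum_\beta F_\beta-f$ stays within 4 of a constant. They contain at most $O(\operatorname{Var}f/n)+n^24^p$ patterns in all. Each batch has at least $2^p$ patterns, and each pattern has at most $2p$ ones.

Both propositions are proved in the Appendix.

**Layout of the main patterns.** Starting at column $n$, mark off *cells* $0,\ldots,5K/4-1$. Each cell has $6d$ *sites* of $S$ columns. Within a site, the $2Q$ columns with offset less than $S/2$ and congruent to 2 modulo 4 are its *data columns*. Bits are written in the first data columns, and everything unspecified is zero.

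A cell consists of five fields, in this order: *source*, *announcement*, *target*, *live*, and *report*. The live field has $2d$ sites and the others have $d$ each.

Put $g_j=2^{J-j+1}J$ for $0\le j\le J$, and $K_j=K-g_j$. We may assume $g_0\le K/8$. The indices $(v-1)M<j\le vM$ form *level* $v$, for $1\le v\le L$.

Each source site holds an independent fair bit. A target site in cell $s$ is *wired with lag* $\kappa$ if it copies the corresponding source site in cell $s-\kappa$. Cells with negative numbers have source bits too, but these are not written.

The target field contains $16H$ *control sites* for each level and $L+1$ *tag sites*. A control site of level $v$ is either zero or wired with lag $K_{vM}$. The tag sites of cell $s$ are wired with lag $K_{j(s)}$, where $j(s)\in[1,J]$ is congruent to $s$ modulo $J$. Since $J$ divides every $K_j$, no source bit is used twice.

**The list of entries.** Let $\Gamma=\mathbb F_2^b$, with its elements numbered $0,\ldots,Q-1$. A *seed* consists of the following independent variables:

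- flags $f_1,\ldots,f_J$, each equal to 1 with probability $1/M$ and to 0 otherwise;
- uniform vectors $V^0_0,\ldots,V^0_{K-1}\in\Gamma^d$, extended with period $K$;
- for every cell and every $y\le d$, an element $z\in\Gamma$ that takes each nonzero value with probability $1/(2Q)$;
- all the fair bits needed in the two patterns described below.

We realize the seed on a uniform space of size $M^J2^{O(bn/Q)}$. Define

$$C_x=\sum_{i=0}^JV^0_{x+g_i},\qquad K_1\le x<5K/4.\tag{7}$$

These vectors are independent and uniform. Indeed, fewer than $K$ consecutive indices occur in (7), and each $C_x$ contains the new term $V^0_{x+g_0}$.

A *round* lists all seeds, each $W$ times in succession. For each $\tau\in\{0,\ldots,L-1\}^L$, in lexicographic order, take $2n^2$ rounds. This gives a list of *entries* $e=0,\ldots,\Pi-1$, where $\Pi/W\le2^{p/4}$ because $Q$ is large. Each entry defines a test pattern $T_e$ and a steering pattern $U_e$.

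**Test patterns.** The *type* of an entry is the least $j$ such that $f_j=1$ and the level $v$ of $j$ has $\tau_v=0$. If there is no such $j$, the type is $\infty$ and we put $V=V^0$. For type $j$, put $V_s=V^0_s$ for $0\le s<K_j$ and continue by the recurrence

$$\sum_{i\ge j}V_{s-g_j+g_i}+\sum_{i<j}V_{s-g_j+g_i-K}=0.\tag{8}$$

Its extreme indices are $s$ and $s-K_j$, so any $K_j$ consecutive vectors are independent and uniform. For $V=V^0$, the left side of (8) equals $C_{s-g_j}$.

In cell $s$ of $T_e$, live site $y\le d$ holds $V_s(y)+z$ in its first $b$ data columns. If $z\ne0$, it also has a one in data column $Q+z$. The first $8H$ control sites of every level are wired.

Tag $j$ is an $(L+1)$-bit word encoding $f_j$ and, when $j=vM$, also $\tau_v$. Tag $j(s)$ is added modulo 2 to the tag sites of cell $s$.

**Steering patterns.** A round is *good* if all $\tau_v\ge1$ and it is among the last $n^2$ rounds with its $\tau$. In other rounds, $U_e=0$.

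For a good round, consider the earlier rounds with the same $\tau_1,\ldots,\tau_{v-1}$. Let $1/\tau'_v$ be the fraction of them whose $v$-th digit is zero, so that $\tau_v\le\tau'_v<\tau_v+1$. Define $\theta_v$ and the integer $\ell_v$ by

$$\theta_v=\frac1{M\tau'_v-1},\qquad Q^2\le\theta_vQ^{\ell_v}<Q^3.\tag{9}$$

Then $\ell_-\le\ell_v\le\ell_+$, where $\ell_-$ and $\ell_+$ are the least and greatest $\ell$ with $M\le Q^\ell\le Q^3ML$.

For $C=(c_1,\ldots,c_d)\in\Gamma^d$ and $l=\min(\ell_v,y-1)$, put $\Lambda_y=\theta_vQ^l$ if the $l$ coordinates preceding $c_y$ vanish, and $\Lambda_y=0$ otherwise. Let

$$R_v(C)=\prod_{y=1}^d\frac{1+Q\Lambda_y\mathbf1\{c_y=0\}}{1+\Lambda_y}.\tag{10}$$

For $\ell_-\le\ell\le\ell_+$, $d/4<y\le d$, and $a\ne0$, we say that $C$ has the *mark* $(\ell,y,a)$ if

$$c_1\ne0,\qquad c_{y-\ell-2}\ne0,\qquad c_{y-\ell-1}=\cdots=c_{y-1}=0,\qquad c_y=a,$$

and $\ell_-$ consecutive zeros occur nowhere else. There is at most one mark. For large $M$, a uniform $C$ is unmarked with probability at least $1/2$, and

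$$\tfrac12Q^{-\ell-2}\le\Pr\{C\text{ has mark }(\ell,y,a)\}\le Q^{-\ell-2}.\tag{11}$$

In $U_e$, the cells $x<K_1$ contain only their source bits. In a cell $x\ge K_1$, the report field holds $C_x$, the tag sites are wired with nothing added, and each live site holds a fresh fair bit. If $C_x$ has the mark $(\ell,y,a)$, we make three changes:

1. Announcement site $\ell$ holds a one.
2. A *marker*, a single one, is placed $(\ell+\frac12)S-1$ columns after data column $Q+a$ of live site $y$. It lies in live site $y+\ell$, outside the data columns.
3. The fair bits in the next $H$ live sites after the marker are replaced by zeros.

It remains to specify the control sites. Define the *balance*

$$B_v(x)=\sum_{K_1\le x'\le x}\alpha_v(x')+\sum_{K_1\le x'<x}\bigl[\log R_v(C_{x'})-H\mathbf1\{C_{x'}\text{ is marked}\}\bigr].\tag{12}$$

Its *goal* is 0 if $C_x$ has a mark with $\ell=\ell_v$, and $-H$ otherwise. Recursively, $\alpha_v(x)$ is the integer in $[-4H,4H]$ that brings the balance nearest to its goal, the smaller one in case of a tie. Put $\alpha_{L+1}=0$, and wire the first $8H+\alpha_v(x)-\alpha_{v+1}(x)$ control sites of level $v$.

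**The period.** One period consists of a left, a middle, and a right zone. The outer zones are built together in *steps*, each of which appends one line to each of them.

Run through the pairs $0\le i\le i'<\Pi$ in lexicographic order. With $e=i'-i$, make these two steps:

| Step | Left zone | Right zone |
|---|---|---|
| test step | $U_e$ | $T_e$, in right batch $i$ |
| return step | $T_e$, in left batch $i'$ | $U_e$ |

The steering patterns of one round form one batch.

For fixed $i$, the entries come in *runs* of at most $W$ with the same round and seed. Before each run insert $W$ *tuning steps*. Their left lines belong to a *blank batch* of zero patterns. Their right lines are blank or belong to new tuning batches, chosen in the Appendix.

The middle zone contains:

- $e$ further copies of $U_e$, for every $e$;
- $\Pi^2$ blank lines;
- at most $\Pi^2$ initial tuning lines;
- a *guard batch* of $2^D$ lines, where $D$ is even and $96\Pi^2\le2^D<384\Pi^2$.

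A guard pattern has three blocks of $D/2$ bits, written in every fourth column starting from columns $n+2$, $7n/5+2$, and $3n+2$. The first two blocks are equal, and every such pattern occurs once.

Each outer zone has at most $3\Pi^2$ lines. The period therefore has at most $400\Pi^2\le2^{9p}$ lines, and Proposition 1 applies. Each pattern has at most $10n/q$ ones, so $X$ differs from $\zeta$ with density at most $2/q$.

Finally, let $N$ be the number of lines in the left and middle zones, and put

$$t=10nN+n.$$

## 4. Discussion

By (1), the times at which the mean error exceeds a fixed positive number have density zero. Theorem 1 shows that they can nevertheless be infinite in number, and that the error on them can be unbounded. The additional averaging used in [7] is therefore needed, and the conditional probabilities of $\rho$ cannot replace the estimates of [5, 6].

Choosing one order instead of mixing does not help. In Step 6 of the Appendix, with probability arbitrarily close to one on the event considered there, each nonleader has $\omega_j\le1$, while each leader has $\omega_j\ge Q/12$. The order of greatest weight is thus a leader. Hence Theorems 1 and 2 also hold for the method that predicts by an order maximizing $\lambda(k)\rho_k(\text{window})$.

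The constant $\gamma$ obtained here is very small, and the times $t_i$ are enormous. We have not determined whether $\gamma$ can be taken close to one, or how fast the mean error can grow.

## APPENDIX

**Proof of Proposition 1.** Choose the label bits independently and uniformly. Consider two subwords that are required to differ. Their equality imposes $n/(4q)=50p$ equations, each tying a label bit of the first subword to a constant or to a different label bit. A bit occurs in at most two equations, so deleting at most half of the equations removes all cycles. Equality thus has probability at most $2^{-25p}$. There are at most $(10n2^{10p})^2$ pairs, so suitable labels exist.

Now every context determines its column, and $G(k)$ splits into four sums over columns.

- For $\xi\le n/4$, the context consists of common letters and the whole beginning of the line. The cost does not depend on $k$.
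- For $n/4<\xi\le6n+k-n/4+1$, the context determines the batch. These columns give $\sum F_\beta(k)$.
- In the next $n/4-1$ columns, the context consists of the last $r$ of the columns $1,\ldots,6n$, followed by common letters. The cost depends only on $r$, which runs from $n/4-1$ to 1.
- In the last $4n-k$ columns, all lines have the same context and the same letter.

This proves (6). Q.E.D.

**Proof of Proposition 2.** Write $\partial f$ for the vector of increments $f(k)-f(k-1)$, with the $\ell^1$ norm. Let $\mathbf e_\kappa$ be the unit vectors, with $\mathbf e_\kappa=0$ for $\kappa>4n$.

*Coarse adjustment.* For $n/4<\kappa\le4n+q$, choose $\xi_0\in\{n+1,n+2\}$ with $q\nmid\xi_0+\kappa$. Write a word of $p$ bits in columns $\xi_0+q,\ldots,\xi_0+pq$, and copy it $\kappa$ columns further on. The batch $\beta(\kappa,\nu)$ contains each of these $2^p$ patterns $\nu$ times. Put

$$\mathbf f_{\kappa,\nu}=\partial F_{\beta(\kappa,\nu)}/(p\nu2^p).$$

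Let $\nu\varphi(\nu)$ be the cost of two letters occurring $\nu/2$ times each in one context. If a context leaves $r$ of the $p$ bits unknown, its column costs $\psi(\nu2^r)$ per pattern when the letter is determined, and $\varphi(\nu2^r)$ otherwise.

The product of the factors (2) is a Dirichlet mixture of memoryless probabilities. Jensen's inequality therefore gives $\psi(2\nu)\le\psi(\nu)$ and $\varphi(2\nu)\le\varphi(\nu)$. Hence all coordinates of $\mathbf f_{\kappa,\nu}$ are nonnegative except coordinate $\kappa$, where each of the $p$ copied columns passes from $\varphi(2\nu)$ to $\psi(\nu)$.

For $\nu=n^3$, (3) shows that the cost per pattern is $p+p\mathbf1\{k<\kappa\}+O(n^{-2}\log n)$. Thus $\mathbf f_{\kappa,n^3}=-\mathbf e_\kappa+o(1)$ in norm.

For $\nu=1$, the cost per pattern is $O(n)$, so $\|\mathbf f_{\kappa,1}\|=O(1)$. Coordinate $\kappa$ is at least

$$\psi(1)-\varphi(2)=-\tfrac12\log(1+2/m)\ge-\tfrac12.$$

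For $1\le r<q$, a column lying $r$ places before a copied bit loses its last unknown bit at order $\kappa-r$. Hence coordinate $\kappa-r$ is at least

$$\psi(1)-\psi(2)=\tfrac12\log\frac{3m}{m+2}>\tfrac14.$$

It follows that $\mathbf f_{k+q,1}+\frac12\sum_{r=1}^{q-1}\mathbf f_{k+r,1}$ has coordinate $k$ at least $(q-1)/8>1$, coordinate $k+q$ at least $-1/2$, and all other coordinates nonnegative. We can remove the excess using the vectors $\mathbf f_{\kappa,n^3}$.

Thus each of $\pm\mathbf e_k$ lies within $2/3$ of a nonnegative combination with coefficient sum $O(1)$. Iterating on the remainder represents any vector $\mathbf h$ exactly, with coefficient sum $O(\|\mathbf h\|)$. This corresponds to $O(\|\mathbf h\|/p)$ patterns. Rounding down the number of batches of each of the $O(n)$ kinds leaves an error of norm $O(n^52^p)$.

*Fine adjustment.* Put $\nu=4^p$. For each $n/4<\kappa\le4n$, take a batch with two variable bits at distance $\kappa$. Let the values $00,01,10,11$ occur $\nu+i,\nu-i,\nu-i,\nu+i$ times, where $0\le i\le\nu/2$.

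Changing $i$ does not affect orders below $\kappa$. It changes the cost at order $\kappa$ in steps

$$2\log\frac{\nu+i+1/2}{\nu-i-1/2}<4.$$

Starting from $i=\nu/4$, these steps cover at least $\nu/10$ in either direction. By (3), the costs at larger orders change by the same amount up to $O(n^2)$.

Set all $i=\nu/4$. The sum of the cost functions of these batches has variation $O(n4^p)$. Apply the coarse adjustment to $f$ minus this sum. Then reset the numbers $i$ in increasing order of $\kappa$, each time reducing the error at $\kappa$, measured relative to order $n/4$, to at most 4. Each required change is $O(n^52^p)<\nu/10$, so this is possible. Q.E.D.

**Proof of Theorem 2.** The *table* before a step consists of the middle zone, the left lines of this and all later steps, and the right lines of all earlier steps. It always has $N$ lines. A step removes its left line from the table and adds its right line.

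Before the test step of $(i,i')$, right batch $i$ contains $T_0,\ldots,T_{e-1}$, and left batch $i'$ contains $T_0,\ldots,T_e$. After the return step these contents have been exchanged. At both times, the steering pattern of every entry is present exactly $\Pi$ times. By (6), *a test step followed by its return step changes $G(k)$ only by a constant.*

Let the predicted letter lie in a cell $s\ge K$ of the right line of a test step, at column $\xi$. The window then begins at column $\xi-n$ of the left line of that step. For $k$ in the range,

$$w(k)=\lambda(k)m^{-k}2^{-G(k)}\,\frac{\prod\text{factors for adding columns }1,\ldots,\xi-1\text{ of the right line}}{\prod\text{factors for removing columns }1,\ldots,\xi-n+k-1\text{ of the left line}}.\tag{A.1}$$

The factors have the form (2). Those of the first $n/4$ columns do not depend on $k$, and the others involve only the batch of the line.

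Suppose that the round is good. We may replace the latter factors by conditional frequencies, taken over all earlier rounds for $T_e$ and over the present round for $U_e$. For $T_e$, each relevant count in the earlier rounds is at least $n^2$ times the count in the whole present round. For $U_e$, each relevant count is at least $\Pi$. The replacement therefore changes (A.1) by a factor $1+o(1)$.

Call a level and its indices *active* if all its flags are zero. With an active index $j$ of level $v$ associate the order

$$k_j=6dSK_j+(\ell_v+\tfrac12)S\in[n/2,n].$$

*Step 1. The right end of the window.* Fix an active $j$ of level $v$ and a cell $s\ge K$. Put $x=s-g_j$.

Order $k_j$ sees both ends of a wire with lag $K_{j'}$ exactly when $j'<j$. Since $K_j-K_{j-1}\ge2J$, the preceding $J$ cells and their sources reveal all tags below $j$. The other tags are masked by unseen fair bits. The source and target fields therefore cost

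$$d+8H(L-v+1)+(L+1)\mathbf1\{j(s)\ge j\}.\tag{A.2}$$

Consider the entries of earlier rounds that have the same tags below $j$. All have type at least $j$, and a fraction $1/(M\tau'_v)$ have type $j$. For the others, the vectors visible to order $k_j$ are independent and uniform. We call this latter law, together with the given law of the variables $z$, the *reference law*. The odds of type $j$ against it are $\theta_v$.

While the first half of live site $y$ is being read, the context begins in a blank half-site of cell $s-K_j$. It contains the live sites of that cell from $\max(1,y-\ell_v)$ onward. It thus exposes exactly the $\min(\ell_v,y-1)$ coordinates of (8) that precede coordinate $y$.

Our entry has type $\infty$, so these are coordinates of $C_x$. Given the data preceding the site, the odds of type $j$ are therefore $\Lambda_y$. The probability of an initial part of the site is its reference probability multiplied by

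$$\frac{1+Q\Lambda_y\,p_0}{1+\Lambda_y},\tag{A.3}$$

where $p_0$ is the reference probability, given the letters read, that coordinate $y$ of (8) vanishes. The whole live field contributes the factor $R_v(C_x)$. The reference probabilities do not depend on $j$.

From now on, the predicted letter is data column $Q+a$ of live site $y$, where $a\ne0$ and $d/4<y\le d/2$. Suppose that $z=0$ at this site. Given $V_s(y)+z$, coordinate $y$ of (8) would vanish precisely if $z$ were equal to $c_y$. The letters read exclude $z=1,\ldots,a-1$. Hence

$$p_0=0\ \text{ if }1\le c_y<a,\qquad\frac1{2Q}\le p_0\le\frac1Q\ \text{ if }c_y\ge a.\tag{A.4}$$

If $c_y=a$, reading the next letter reduces $p_0$ to zero. Order $k_j$ therefore gives that letter probability at most

$$(1+o(1))/(1+\Lambda_y/2).\tag{A.5}$$

*Step 2. The left end of the window.* For $k=k_j$, the last column removed in (A.1) is exactly the place of the marker for $(\ell_v,y,a)$ in cell $x$ of $U_e$.

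There are fewer than $K/2$ cells numbered $K_1$ or more, so a context in one of them contains all earlier reports. These reports and the current announcement determine which control sites are wired. In each complete cell $x'\ge K_j$, the costs are as follows.

- The announcement, marker columns, and report together reveal $C_{x'}$ and cost $bd$.
- The fair live bits cost $2d-H\mathbf1\{C_{x'}\text{ is marked}\}$.
- The source and target fields cost (A.2), evaluated at $s=x'+g_j$, plus $\alpha_v(x')$. Here we use $J\mid g_j$ and the telescoping of $\alpha_{v'}-\alpha_{v'+1}$ over $v'\ge v$.

For the incomplete cell $x$, let $P_j$ be the probability of its announcement together with the marker columns read so far. Let $\delta_j$ be the number of fair live bits omitted so far, so that the remaining ones cost $y+\ell_v-\delta_j$. Let $\widetilde R_j$ be the product of the factors (A.3) accumulated in cell $s$.

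Subtracting the right costs from the left costs and using (12), we obtain

$$\log w(k_j)=\log(\lambda(k_j)m^{-k_j})-G(k_j)+I_j+\log\omega_j+Z+o(1),\tag{A.6}$$

where $Z$ does not depend on $j$ and

$$\omega_j=Q^{-\ell_v-2}\,2^{B_v(x)-\delta_j}\,\widetilde R_j/P_j.\tag{A.7}$$

The term $I_j$ collects the costs before right cell $K$ and before left cell $K_j$, the part of (12) before cell $K_j$, and the constant $\ell_v+(\ell_v+2)b$. It is $O(n^2)$ and depends only on $j$, the round, and the seed. In particular, it is constant throughout a run.

*Step 3. Choice of the tuning lines.* By (3), the guard batch has $F(k)\ge D2^D$ throughout the range. For $n/2\le k\le n$, its second block is determined by the context, and each column has at most $2^{D/2}$ contexts. For these orders, $F(k)=D2^D+O(n^22^{D/2})$.

Define $\widetilde G$ by replacing the guard cost with $D2^D$ outside $[n/2,n]$. Then $\widetilde G\le G$, with equality at all $k_j$. Put

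$$\Phi(k)=\log(\lambda(k)m^{-k})-\widetilde G(k).$$

Test and steering patterns have $O(b)$ ones per site. By concavity, the column entropies in any of their batches sum to $O(\eta n)$, where $\eta=b^2/Q$. Conditional entropy is nonincreasing in $k$, and each such batch has at most $\Pi/W$ distinct patterns. Thus (3) gives

$$\max F_\beta+\operatorname{Var}F_\beta=O(\eta n|\beta|+n^3\Pi/W).\tag{A.8}$$

There are at most $3\Pi$ such batches. The blank batch and the modified guard cost have variation $o(\Pi^2)$. By Proposition 2, $O(\eta\Pi^2)\le\Pi^2$ initial tuning lines make the sum of all the batch costs constant to within 4. By (4) and (6), we then have $\operatorname{Var}\Phi=O(n^2)$.

Before each run, apply Proposition 2 again to arrange that, up to a common constant and an error of at most 5,

$$\Phi(k_j)=-I_j\ \text{ for active }j,\qquad\Phi(k)=-n^3\ \text{ for all other }k\text{ in the range}.\tag{A.9}$$

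In a round that is not good, we regard no index as active.

The required change has variation $O(n^4)$, so it takes at most $2n^24^p=o(W)$ lines. The same number of blank lines leaves the table. This changes the blank cost by $O(nW/\Pi^2)=o(1)$, since at least $\Pi^2$ blank lines remain. By the invariance noted at the start of the proof, (A.9) holds before every test step of the run.

There are at most $\Pi^2/W$ runs, so the total number of tuning lines is $O(\eta\Pi^2)$. All these choices depend only on patterns, and the labels can be chosen afterwards.

*Step 4. The other orders.* Suppose that some index is active. Each factor in (A.1) lies between $1/(2N+m)$ and 1. By (A.9), each other order in the range has at most $2^{-n^3+O(n^2)}$ times the weight of an active order.

For the orders outside the range we need the estimate

$$-\log w(k_j)\le G(k_j)+O(n^2)\le\tfrac54D2^D.\tag{A.10}$$

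To prove it, we bound the parts of $G(k_j)$ separately.

- The guard batch contributes $D2^D+o(\Pi^2)$.
- The other batches contribute $O(\eta n\Pi^2)$, by (A.8) and the bound on the number of tuning lines. Since $D\ge8p$ and $Q$ is large, this is at most $D2^D/16$.
- The conditional entropies of the first $n/4$ columns sum to at most the entropy of the batch of a random line. At most $6\Pi^2\le2^D/16$ lines lie outside the guard batch, so these entropies contribute at most $N+D2^D/16$.
- The remaining columns have zero entropy.

In the last two groups, a column has no more contexts than there are batches, which is at most $3\Pi+N2^{-p}+2$. Their error terms in (3) total $o(\Pi^2)$. This proves (A.10).

The window contains all the guard lines. For $k<n/4$, no context connects two guard blocks. Empirical conditional entropy, multiplied by the sample size, can only decrease if we discard the other lines and condition on the column. Hence (3) gives $-\log\rho_k(\text{window})\ge\frac32D2^D$.

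For $k>4n$, consider the words of length $4n$ that end in columns $3.5n,\ldots,4.5n$ of guard lines. They are all distinct. The letter following the first occurrence of each is either among the first $k$ letters or has a new context, and so costs $\log m$. Hence $-\log\rho_k(\text{window})\ge n2^D\ge2D2^D$.

Since $\sum\lambda(k)=1$, the total weight of all inactive orders is $o(w(k_j))$ for every active $j$.

*Step 5. The balances are usually correct.* Each factor in (10) has logarithm at most $4b$ in absolute value. For large $M$ we have $H/(4b)>4\ell_+$, so $|\log R_v(C)|>H$ forces four disjoint blocks of $\ell_v$ zeros in $C$. Call such a cell exceptional. Its probability is at most $(dQ^{-\ell_v})^4\le(d/M)^4$.

Let $\Delta(x)$ be the distance from $B_v(x)$ to its goal. Then $\Delta(K_1)=0$ and

$$\Delta(x+1)\le\max\{\tfrac12,\ \Delta(x)+|\log R_v(C_x)|-2H\}.$$

An exceptional cell raises $\Delta$ by at most $4bd$. Any other cell lowers it by at least 1 or leaves it at most $1/2$. The number of cells with $\Delta>1/2$ is therefore at most $5bd$ times the number of exceptional cells.

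Fix the round and the flags. Choose the rest of the seed at random, and choose $s$ uniformly in $[K,5K/4)$. The probability that some active $j$ has $\Delta(s-g_j)>1/2$ is at most $10Jbd(d/M)^4$. This tends to zero as $M\to\infty$.

*Step 6. The wrong orders dominate.* By (9),

$$\sigma:=\sum_{j\text{ active}}Q^{-\ell_v-2}\ge Q^{-5}\sum_{v\text{ active}}\frac1{\tau_v+1}.$$

For a uniformly chosen entry, the levels contribute independently to the last sum. Each is active with probability at least $1/4$, so the sum has mean at least $(\ln L)/4$ and variance at most 2. A round is good with probability at least $1/8$. By Chebyshev's inequality, for large $L$ at least one tenth of all entries lie in good rounds and have $\sigma\ge Q$.

Fix such a round and such flags, fix $y$ and $a$, and randomize as in Step 5. Let $\mathcal E$ be the event that $z=0$ at the predicted site and that all the balances in (A.7) are within $1/2$ of their goals. For large $M$, its probability exceeds $0.49$.

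Call an active $j$ a *leader* if $C_{s-g_j}$ has the mark $(\ell_v,y,a)$. Given $s$, these events are independent. By (11) and Chebyshev's inequality, there are at least $\sigma/4$ leaders, except with probability at most $16/Q$.

For a vector with mark $(\ell_v,y',a')$, only $\Lambda_1$, $\Lambda_{y'-1}$, and $\Lambda_{y'}$ are nonzero. The last two are at least $Q^2$. The three corresponding factors of (10) lie in $[1/2,1]$, $[Q/2,Q]$, and $(0,Q^{-2}]$, respectively.

On $\mathcal E$, (A.4) therefore gives $\widetilde R_j\ge Q/8$ for a leader. A leader also has $\delta_j=0$ and $P_j\le Q^{-\ell_v-2}$. Hence

$$\omega_j\ge Q/12.$$

By (A.5), a leader gives the actual letter probability at most $3/Q^2$.

The other active indices fall into three classes. In each we bound the expectation of $\mathbf1_{\mathcal E}\sum\omega_j$.

(a) *There is no mark with $\ell=\ell_v$.* Then $2^{B_v(x)}\le2^{1-H}$ and $P_j\ge1/(2Q^5ML)$. The product of the first $y-1$ factors of (10) has mean 1, and (A.3) is at most $Q$. The expectation is at most $4JQ^6ML\,2^{-H}$, which tends to zero as $M\to\infty$.

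(b) *The mark is $(\ell_v,y',a')$, with $(y',a')$ lexicographically after $(y,a)$.* The marker has not yet appeared, and all marks with site number above $d/2$ remain possible. By (11), $P_j\ge dQ^{-\ell_v-1}/8$, so $\omega_j\le16\widetilde R_j/(dQ)$. Here $\widetilde R_j\le Q$, and $\widetilde R_j\le1$ if $y'>y+1$. The expectation is at most

$$\sigma Q(d+2Q)\cdot\frac{16}{dQ}\le32\sigma.$$

(c) *The mark is $(\ell_v,y',a')$, with $(y',a')$ before $(y,a)$.* The error has already occurred, so $\widetilde R_j\le1/Q$; when $y'=y$ this uses (A.4). Also $\delta_j=\min(H,y-y')$ and $P_j\ge Q^{-\ell_v-2}/2$. Thus $\omega_j\le4\cdot2^{-\delta_j}/Q$, and the expectation is at most $4\sigma(2+d2^{-H})\le12\sigma$.

The three expectations total at most $45\sigma$. By Markov's inequality, for large $Q$ the following hold together with probability at least $1/3$: the event $\mathcal E$ occurs, the leaders have $\sum\omega_j\ge\sigma Q/48$, and the nonleaders have $\sum\omega_j\le\sigma\sqrt Q$.

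By (A.6) and (A.9), the active weights are proportional to the $\omega_j$ up to an absolute constant factor. The inactive weights are negligible by Step 4. The prediction of $\rho$ is the weighted average of the predictions of its orders. It therefore gives the actual letter probability at most an absolute constant times $Q^{-1/2}$, which is less than $\varepsilon$.

*Step 7. Counting the errors.* The admissible triples $(s,y,a)$ number $Kd(Q-1)/16$, out of $10n=960KdQ$ columns. By Step 6, the error occurs for a fraction at least $\gamma_1$ of all pairs (entry, column), where $\gamma_1>0$ is absolute.

Entry $e$ is used in $\Pi-e$ test steps. These pairs therefore account for at least $10n\gamma_1^2\Pi^2/2$ letters of the period. The period has at most $4000n\Pi^2$ letters, so the theorem holds with $\gamma=\gamma_1^2/1000$. Q.E.D.

## LITERATURE CITED

1. B. Ya. Ryabko, "Prediction of random sequences and universal coding," *Probl. Peredachi Inf.*, 24, No. 2, 3–14 (1988).
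2. B. Ya. Ryabko, "Twice-universal coding," *Probl. Peredachi Inf.*, 20, No. 3, 24–28 (1984).
3. R. E. Krichevsky and V. K. Trofimov, "The performance of universal encoding," *IEEE Trans. Inf. Theory*, 27, No. 2, 199–207 (1981).
4. D. H. Bailey, *Sequential Schemes for Classifying and Predicting Ergodic Processes*, Ph.D. Thesis, Stanford Univ. (1976).
5. D. S. Ornstein, "Guessing the next output of a stationary process," *Israel J. Math.*, 30, 292–296 (1978).
6. G. Morvai, S. Yakowitz, and P. Algoet, "Weakly convergent nonparametric forecasting of stationary time series," *IEEE Trans. Inf. Theory*, 43, 483–498 (1997).
7. Ł. Dębowski, "Universal densities exist for every finite reference measure," arXiv:2209.11981.
8. Ł. Dębowski and T. Steifer, "Universal coding and prediction on ergodic Martin-Löf random points," arXiv:2005.03627.
9. P. C. Shields, "Universal redundancy rates do not exist," *IEEE Trans. Inf. Theory*, 39, No. 2, 520–524 (1993).
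10. I. Csiszár and P. C. Shields, "The consistency of the BIC Markov order estimator," *Ann. Statist.*, 28, No. 6, 1601–1619 (2000).
11. K. R. Parthasarathy, "On the category of ergodic measures," *Illinois J. Math.*, 5, 648–656 (1961).
12. K. Sigmund, "Generic properties of invariant measures for Axiom A diffeomorphisms," *Invent. Math.*, 11, 99–109 (1970).
13. B. Jessen, J. Marcinkiewicz, and A. Zygmund, "Note on the differentiability of multiple integrals," *Fund. Math.*, 25, 217–234 (1935).
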